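# A Converse of Model-theoretic Conservativity for Uniform Specifications in HOL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Type definitions and constant specifications in higher-order logic (HOL) are model-theoretically conservative. We prove a converse for Henkin models. It covers *uniform* specifications: axioms whose new types and constants share one list of type parameters and occur only at those parameters, and whose old symbols are not instantiated with the new types or with auxiliary type variables. The base theory may contain declarations, type definitions, ad-hoc overloaded equational definitions and monomorphic axioms. Without auxiliary type variables, a uniform specification is conservative exactly if it can be derived from type definitions and constant specification. With them, one further mechanism is needed and suffices: a Hilbert choice for types. Hence model-theoretic conservativity of uniform specifications is semi-decidable. Proof-theoretic conservativity, in contrast, is $\Pi^0_2$-complete already for one monomorphic type.

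## 1 Introduction

Users of Isabelle/HOL and its relatives rarely assert axioms. To obtain a type and constants with a desired property, they carve the type out of an existing one, supply witnesses for the constants, and derive the property.

This discipline is safe. Pitts [18] justifies the original definitional mechanisms, and Arthan [2] the more general constant specification. With ad-hoc overloading, definitions remain consistent [1, 13] and proof-theoretically conservative over initial HOL [12]. Gengelbach, Åman Pohjola and Weber [6] prove *model-theoretic conservativity*: a model that interprets constants by their witnesses can be extended along a definition without changing the symbols that are independent of it.

We ask what the discipline costs. If every model can be extended to satisfy an axiom about new symbols, could that axiom have been derived from definitions?

For a monomorphic axiom $\varphi(c)$ about one constant the answer is immediate. By Henkin completeness $\exists x.\,\varphi(x)$ is derivable, and Hilbert choice gives a witness. The argument fails for types. HOL cannot state that a type exists, and a model extension may interpret the new type by a set larger than every old type, which no type definition can reach. Universal properties are a second obstacle. The initiality of a datatype, for instance, uses an auxiliary type variable that ranges over all types, including those declared later.

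We show that the first obstacle disappears for uniform specifications (Section 4.1). The second is real, and one new mechanism removes it. *Type choice* introduces a type $h$ with the axiom $P(\beta)\Rightarrow P(h)$, and has no proof obligation.

We work with Henkin models, as do Gengelbach and Weber [7]. For standard models no effective converse exists, since every true arithmetical sentence would be a conservative axiom.

Section 2 fixes syntax and semantics. Section 3 introduces *dead ends*, models to which no larger type can be added. Section 4 uses them to prove the converse, and Section 5 shows its limits. Related work follows in Section 6. The proofs have not been mechanised.

**Contributions.** The base theory is any finite theory of declarations, type definitions, possibly overloaded equational definitions and monomorphic axioms above initial HOL.

- A uniform specification is model-theoretically conservative if and only if type choices, type definitions and constant specification realise it. Without auxiliary type variables, type choice is not needed (Theorem 5).
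- The existing mechanisms realise exactly those uniform specifications whose interpretation can be kept when further types are declared (Theorem 5). They miss a conservative specification of a single constant (Proposition 10).
- Model-theoretic conservativity of uniform specifications is semi-decidable (Corollary 9). No effective mechanism captures proof-theoretic conservativity (Theorem 11), or model-theoretic conservativity without uniformity (Proposition 12).

## 2 Background

### 2.1 Types and terms

We use the syntax and inference system of [6]. Booleans, function types and equality are *built-in*. Connectives and quantifiers abbreviate their defining $\lambda$-terms. A *symbol* is a type $k(\vec\tau)$ with $k$ not built-in, or an instance of a non-built-in constant.

An expression is *pure* in a type variable $\beta$ if none of its symbols contains $\beta$. Thus "some $f:\beta\to\mathsf{nat}$ is injective" is pure in $\beta$, whereas $\varepsilon x{:}\beta.\,\mathsf{True}$ is not.

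The letter $B$ denotes a set of fresh nullary type constructors. An expression is *ground over $B$* if it has no type variables and may use the members of $B$.

The formula $\sigma\preceq\tau$ says that $\sigma$ injects into $\tau$. Any types $\sigma_1,\dots,\sigma_m$ have the common upper bound $\sigma_1\to\dots\to\sigma_m\to\mathsf{bool}$.

### 2.2 Theory extensions

Let $T_0$ be initial HOL, with extensionality, Hilbert choice and infinity, together with definitions of $\mathsf{nat}$, $0$ and $\mathsf{Suc}$. A *context* extends $T_0$ by finitely many updates of the following kinds. The first four are from [6].

- A *declaration* adds a type constructor or a constant.
- A *ground axiom* is a closed formula without type variables.
- A *type definition* introduces $k(\vec\alpha)$, with maps $\mathsf{abs}$ and $\mathsf{rep}$, as a copy of a closed, provably non-empty predicate.
- A *constant specification* introduces constants, or overloads declared ones, with an axiom that is derivable from *witness equations* $c_j=t_j$. Each $t_j$ is closed, and its type variables occur in its type. The axiom may have further type variables.
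- A *type choice* takes a closed formula $P(\vec\beta)$ that is pure in $\vec\beta$ and has its other type variables among $\vec\alpha$. It introduces one fresh type constructor $h_i$ for each $\beta_i$, with the axiom
$$P(\vec\beta)\Rightarrow P(\vec h(\vec\alpha)).$$

A symbol *depends* on the symbols in its type or type arguments, and on those in the corresponding instance of its witness, its predicate or its formula $P$. As in [6], definitions must be orthogonal, and the substitutive closure of the dependency relation must terminate. Only overloading can violate these conditions [1, §2.4.2]. This remains true with type choice, which creates the dependencies of type definitions that mention the same symbols.

A *base theory* is a context without type choices in which each constant specification has its witness equations as its axiom. This corresponds to the restriction in [6] to models that interpret constants by their witnesses.

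A set $X$ of ground symbols of a context $T$ is *closed* if it contains the symbols of the ground axioms (including infinity), is closed under dependencies, and contains $\mathsf{abs}$ and $\mathsf{rep}$ along with each defined type. By König's lemma, every finite set of ground symbols lies in a finite closed set.

We write $T_X$ for the ground axioms together with those instances of the choice axiom, the witness equations and the type definition axioms that belong to symbols in $X$. This set mentions only symbols in $X$, and is finite if $X$ is.

### 2.3 Semantics

A *frame* $U$ over a set of base types assigns a non-empty domain $U_\tau$ to each simple type $\tau$. The domain of $\mathsf{bool}$ consists of the two truth values, and $U_{\sigma\to\tau}$ is a set of functions from $U_\sigma$ to $U_\tau$. Elements of the domains are called *internal*. Every $\lambda$-term with equality must have a value, and every type must have an internal choice function. A frame *extends* $U$ if it has at least the base types of $U$ and the same domain at every type of $U$.

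A *model* of a theory *over $B$* is a frame whose base types are the ground type symbols over $B$, with values for the ground constants, that satisfies all ground instances of the axioms. An extension of a model also keeps the values of its constants.

We use Henkin's results [8] in the following form. Up to isomorphism, frames are the models of a many-sorted first-order theory, so compactness applies. A formula is derivable if and only if its ground instances hold in all models over all $B$. For the latter, treat type variables as members of $B$.

The usual consequences of choice hold in every frame. Any two types are comparable under $\preceq$, mutual injections give a bijection, and a non-empty internal family of subsets of a type has a member of least cardinality. Internal bijections lift to function types by conjugation. By induction on terms, they preserve formulas that are pure in the types concerned. We call this *invariance*.

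A frame is *full* if each non-empty internal subset of one of its types is in internal bijection with one of its types. The next two lemmas adapt known constructions [6, 7, 12].

**Lemma 1.** *Every frame $U$ has a full extension $\overline U$ in which each type injects into a type of $U$. If $V$ extends $U$, then $\overline V$ extends $\overline U$.*

*Proof.* Add a base type $[\sigma,e]$ for each type $\sigma$ of $U$ and each internal idempotent $e$ on $\sigma$. To each type $\tau$ we assign a host type $\tau^\circ$ of $U$ and an idempotent $e_\tau$ on it. Booleans and old base types receive themselves and the identity, and $[\sigma,e]$ receives $\sigma$ and $e$. Further,
$$(\sigma\to\tau)^\circ=\sigma^\circ\to\tau^\circ,\qquad e_{\sigma\to\tau}\,f=e_\tau\circ f\circ e_\sigma .$$
Let $\overline U_\tau$ consist of the fixed points of $e_\tau$. A fixed point of $e_{\sigma\to\tau}$ is determined by its restriction to $\overline U_\sigma$, and we identify the two.

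A term $t$ takes the value of its translation $t^\circ$. The translation replaces types by hosts, $\lambda x_\sigma.\,s$ by $\lambda x.\,s^\circ[e_\sigma x/x]$, and equality on $\sigma$ by $\lambda x\,y.\ e_\sigma x=e_\sigma y$. A choice function $\varepsilon$ on $\tau^\circ$ yields the choice function $\lambda P.\,e_\tau(\varepsilon(P\circ e_\tau))$ on $\tau$.

Old domains are unchanged, and $e_\tau$ injects $\tau$ into $\tau^\circ$. A non-empty internal subset of $\tau$ is the image of an internal idempotent on $\tau^\circ$, which gives fullness. The last claim is clear from the construction. ∎

The translation also gives *bounded type quantifiers*. For $\varphi$ pure in $\beta$, let
$$\exists\beta\preceq\sigma.\ \varphi\qquad\text{abbreviate}\qquad\exists e.\ e\circ e=e\wedge\varphi^\circ,$$
where $\beta$ is translated like $[\sigma,e]$. By invariance, this ordinary HOL formula holds in $U$ if and only if $\varphi$ holds in $\overline U$ at some type $\tau\preceq\sigma$. If $U$ is full, $\tau$ can be taken in $U$.

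An *interpretation* of a closed set $X$ in $U$ maps the type symbols of $X$ to types of $U$, and its constants to elements of the corresponding domains.

**Lemma 2.** *Let $T$ be a context, $U$ a full frame, and $X$ a closed set of ground symbols over $B$ that contains no type introduced by type choice. Every interpretation of $X$ in $U$ that satisfies $T_X$ extends to an interpretation in $U$ of all ground symbols over $B$ that is a model of $T$ and of its witness equations.*

*Proof.* Interpret the remaining symbols by recursion on dependencies.

- A declared type is $\mathsf{bool}$.
- A defined type is a type in bijection with the extension of its predicate. The bijection interprets $\mathsf{rep}$, and a left inverse interprets $\mathsf{abs}$. If the extension is empty, use $\mathsf{bool}$ and arbitrary maps.
- The types of a type choice are types of $U$ that satisfy $P$, if there are any, and are $\mathsf{bool}$ otherwise.
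- An instance of $\varepsilon$ is an internal choice function. A constant with a witness takes the value of the witness. Other constants are arbitrary.

We verify the axioms by induction along the context. By soundness, all ground instances of the theorems of a verified prefix hold. Hence the predicate of the next type definition is never empty, and the axiom of the next constant specification follows from its witness equations. A type choice axiom holds because $P$ is pure and every ground type is interpreted by a type of $U$. The remaining axioms hold by construction or belong to $T_X$. ∎

## 3 Dead ends

In this section we give a condition on a frame that rules out extensions by larger types.

Fix a base theory $T$ and fresh nullary types $\vec a$, and put $R=\mathsf{nat}\to\mathsf{bool}$. Let $L$ be a finite closed set of ground symbols over $\vec a$ that contains $\vec a$, $\mathsf{nat}$, $0$, $\mathsf{Suc}$ and the choice constant for $R$.

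An *$L$-type* is a ground type built from the symbols of $L$. An *$L$-formula* has all its symbols in $L$, so it is pure in its type variables. An *$L$-structure* is a frame whose base types include the type symbols of $L$, with values for the constants of $L$ that satisfy $T_L$.

Every $L$-structure $U$ extends to a model of $T$: regard its other base types as fresh constructors and apply Lemma 2 in $\overline U$. In particular, $\mathsf{nat}$ satisfies the Peano axioms in $U$.

The *abstraction* of a ground formula is the $L$-formula obtained by replacing its type symbols outside $L$ by type variables, and its constants outside $L$ by existentially bound variables.

The next lemma selects a solution of each satisfiable $L$-formula, in a way that does not change when larger types become available.

**Lemma 3.** *There is an $L$-formula $G_\gamma(n,r)$, with one type variable $\gamma$ and variables $n:\mathsf{nat}$ and $r:R$, with the following properties.*

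*(a) In every $L$-structure each relation $G_\tau$ is single-valued, and $\sigma\preceq\tau$ implies $G_\sigma\subseteq G_\tau$.*

*For every $L$-formula $\theta(\vec\beta;r)$ there are a numeral $n$, its code, and a type $\rho(\vec\beta)$ built from $\vec\beta$ and $L$-types, such that in every full $L$-structure:*

*(b) if $G_\sigma(n,r)$, then $\theta(\vec\tau;r)$ for some types $\vec\tau$;*

*(c) if $\theta(\vec\tau;r)$, then $G_{\rho(\vec\tau)}(n,r')$ for some $r'$.*

*Proof.* Let $Y$ be the least set that contains $\mathsf{bool}$, $R$, the type symbols of $L$ and the types of its constants, and that contains the domain and codomain of each of its function types. For a code $n$, let $Y_n$ be the same closure of $Y$ and the types of the subterms of the coded formula. Both sets are finite.

Let $\mathsf{Sat}(\gamma;n,r)$ say that $n$ codes an $L$-formula with no free term variable but $r$, and that there are

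- non-empty sets $A_t\subseteq\gamma$ for $t\in Y_n$,
- for each $s\to t$ in $Y_n$, an application map that puts $A_{s\to t}$ in bijection with all functions from $A_s$ to $A_t$, and
- bijections $j_\tau:\tau\to A_\tau$ for $\tau\in Y$ that commute with application,

such that the coded formula evaluates to $j(\mathsf{True})$ when each constant $c$ is read as $j(c)$ and $r$ as $j(r)$.

This is a single $L$-formula. The first two families are variables of types $\mathsf{nat}\to\gamma\to\mathsf{bool}$ and $\mathsf{nat}\to\gamma\to\gamma\to\gamma$. The third is a fixed finite list. Evaluation is defined by recursion on codes, with assignments of type $\mathsf{nat}\to\gamma$.

Let $n$ code $\theta$, and let $\rho(\vec\beta)$ be the common upper bound of $Y_n$. If $\theta(\vec\tau;r)$ holds, then taking images under injections shows $\mathsf{Sat}(\rho(\vec\tau);n,r)$.

Conversely, suppose $\mathsf{Sat}(\sigma;n,r)$ holds in a full structure. Choose types $\tau_i$ with internal bijections onto the sets $A_{\beta_i}$. Together with the $j_\tau$, these extend by induction on $t\in Y_n$ to bijections from $t[\vec\tau/\vec\beta]$ onto $A_t$ that commute with application. Induction on the subterms of $\theta$ gives $\theta(\vec\tau;r)$.

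Call $\delta$ *$n$-minimal* if $\exists r.\,\mathsf{Sat}(\delta;n,r)$, and every $\delta'\preceq\delta$ with the same property satisfies $\delta\preceq\delta'$. Define
$$G_\gamma(n,r)\ :\Longleftrightarrow\ \exists\delta\preceq\gamma.\ \delta\text{ is }n\text{-minimal}\ \wedge\ r=\varepsilon r'.\,\mathsf{Sat}(\delta;n,r').$$
Two $n$-minimal types are comparable and hence in bijection. By invariance they determine the same subset of $R$, which gives single-valuedness. Monotonicity is immediate. Claims (b) and (c) follow from the two properties of $\mathsf{Sat}$, using for (c) that there is a suitable subset of least cardinality. ∎

For a relation $g:\mathsf{nat}\to R\to\mathsf{bool}$, put $\mathsf{diag}(g)=\lambda n.\ \neg\exists r.\ g(n,r)\wedge r\,n$. Evaluation at $n$ shows:
$$\text{if }r\text{ is the unique value of }g\text{ at }n\text{, then }r\neq\mathsf{diag}(g).\tag{1}$$

An $L$-structure $U$ is a *dead end* if every element of $U_R$ lies in the range of $G_\sigma$ for some type $\sigma$ of $U$.

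**Lemma 4.** *If a frame $V$ extends a dead end $U$, then every type of $V$ injects into a type of $U$.*

*Proof.* Suppose that $\tau$ does not. Then every type $\sigma$ of $U$ injects into $\tau$, so $G_\sigma\subseteq G_\tau$. Since $V_R=U_R$, the range of $G_\tau$ is all of $V_R$. It therefore contains $\mathsf{diag}(G_\tau)$, contrary to (1). ∎

## 4 Model-theoretic Conservativity

### 4.1 Uniform specifications

A *uniform specification* $S$ over a base theory $T$ is given by a formula $\varphi(\vec\kappa;\vec x;\vec\beta)$ in the signature of $T$, with free term variables among $\vec x$. Its type variables are *parameters* $\vec\alpha$, placeholders $\vec\kappa$ for the new types, and *auxiliary* variables $\vec\beta$. The formula is pure in $\vec\kappa$ and $\vec\beta$. The types of $\vec x$ are pure in $\vec\kappa$ and do not contain $\vec\beta$.

The theory $T+S$ adds type constructors $\vec k$, constants $\vec c$ and the axiom
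$$\varphi(\vec k(\vec\alpha);\vec c;\vec\beta).$$
The type of each $c_j$ must contain all of $\vec\alpha$.

For example, lists are specified by the formula
$$\forall z{:}\beta.\ \forall f.\ \exists!\,g{:}\kappa\to\beta.\ \ g\ \mathit{nil}=z\ \wedge\ \forall (y{:}\alpha)\,l.\ g(\mathit{cons}\ y\ l)=f\ y\ (g\ l).$$

We compare three properties of $S$.

- $S$ is *conservative* if, for every $B$, every model $M$ of $T$ over $B$ extends to a model $N$ of $T+S$ over $B$.
- $S$ is *stably conservative* if $N$ can always be chosen as follows. Whenever a model $M'$ of $T$ over some $B'\supseteq B$ extends $M$, some model of $T+S$ over $B'$ extends both $N$ and $M'$.
- $S$ is *realisable* if some context that contains the signature of $T+S$ derives its axiom, and extends $T$ without adding ground axioms or overloading constants of $T$.

Since the symbols of $S$ are fresh, all old symbols are independent of them in the sense of [6], and must keep their interpretation. The set $B$ accounts for types declared elsewhere. Stability says that such types may also arrive after $S$ has been interpreted.

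**Theorem 5.** *Let $S$ be a uniform specification over a base theory $T$.*

1. *$S$ is conservative if and only if it is realisable.*
2. *$S$ is stably conservative if and only if it is realisable without type choice.*
3. *If $S$ has no auxiliary type variables, all four conditions are equivalent. It then suffices to test conservativity for a set $B$ with one element per parameter.*

*The realisations can be taken to consist of type choices (for part 1 only), type definitions and at most one non-overloading constant specification.*

*Proof of the "if" directions.* Let $T'$ realise $S$, and let $M$ be a model of $T$ over $B$. The ground symbols of $T$ over $B$ form a closed set for $T'$. Lemma 2 extends $M$ to a model $N$ of $T'$ interpreted in $\overline M$. Its reduct is a model of $T+S$.

Now suppose that $T'$ has no type choices and that $M'$ extends $M$. Both $N$ and $M'$ are interpreted in $\overline{M'}$. They agree on their common symbols, and their symbols together form a closed set. Lemma 2 gives a common extension. ∎

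For the other directions we identify $\vec\alpha$ with fresh types $\vec a$. We choose $L$ as in Section 3, containing the symbols of $\varphi$ and of the types of $\vec x$.

### 4.2 Model construction

A candidate interpretation $(\vec\kappa,\vec x)$ whose types inject into $\sigma$ can be described without mentioning $\vec\kappa$. For variables $\vec z=(\vec e,\vec y)$, let $D_\sigma(\vec\kappa;\vec x;\vec z)$ say that there are maps $i_l:\kappa_l\to\sigma$ and $p_l:\sigma\to\kappa_l$ with
$$p_l\circ i_l=\mathrm{id},\qquad i_l\circ p_l=e_l,\qquad i(x_j)=y_j .$$
Here $i$ and $p$ are the identity on types without $\vec\kappa$, and lift to functions by $i(f)=i\circ f\circ p$ and $p(f)=p\circ f\circ i$. If $D_\sigma$ holds, we say that $\vec z$ *describes* $(\vec\kappa,\vec x)$.

Every candidate with all $\kappa_l\preceq\sigma$ has a description, whose types are built from $\sigma$ and $L$-types. Two candidates with the same description are isomorphic via the maps $p'_l\circ i_l$. Define
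$$\mathsf{Good}_\sigma(\vec z;\vec\beta)\ :\Longleftrightarrow\ \exists\vec\kappa\preceq\sigma.\ \exists\vec x.\ D_\sigma(\vec\kappa;\vec x;\vec z)\wedge\varphi(\vec\kappa;\vec x;\vec\beta).$$
By invariance,
$$D_\sigma(\vec\kappa;\vec x;\vec z)\ \Rightarrow\ \big(\mathsf{Good}_\sigma(\vec z;\vec\beta)\Leftrightarrow\varphi(\vec\kappa;\vec x;\vec\beta)\big).\tag{2}$$

An $L$-structure is *refuting* if for each of its types $\sigma$ and all elements $\vec z$, it has types $\vec\tau$ with $\neg\mathsf{Good}_\sigma(\vec z;\vec\tau)$. Such a structure excludes all candidates that fit inside its types. By Lemma 4, a dead end excludes all others. We now obtain both properties at once.

**Lemma 6.** *If there is a refuting $L$-structure, then there is a refuting dead end. If $\vec\beta$ is empty, it needs no base types outside $L$.*

*Proof.* If $U$ is refuting, so is $\overline U$. Indeed, every candidate in $\overline U$ has a description in $U$, and (2) applies. So let $U$ be full and refuting.

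Add to $L$ countably many fresh base types, and countably many fresh constants of each resulting type. A *condition* is a sentence of this language that holds in $U$ under some interpretation of the fresh symbols. Starting from the conjunction of $T_L$, we add conjuncts one at a time to meet the following countably many requirements, always keeping a condition.

1. *For each formula $\psi(y)$, add $(\exists y.\,\psi(y))\Rightarrow\psi(d)$ with $d$ an unused constant.* Interpret $d$ by a witness if there is one.

2. *For each type $\sigma$ and fresh constants $\vec z$, add $\neg\mathsf{Good}_\sigma(\vec z;\vec b)$ with $\vec b$ unused base types.* This is possible because $U$ is refuting.

3. *For each fresh constant $d:R$, add $G_b(n,d)$ for some type $b$ and numeral $n$.* Replace $d$ by $r$ in the current condition, and let $\theta$ be the abstraction of the result, with code $n$. As $\theta$ has a solution in $U$, Lemma 3(c) gives $\sigma$ and $r'$ with $G_\sigma(n,r')$. By Lemma 3(b), the fresh symbols can be reinterpreted so that the condition holds with $d=r'$. Interpret an unused base type $b$ by $\sigma$.

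By compactness, all the conjuncts hold together in some structure. By requirement 1, the values of the fresh constants form an elementary substructure. It is refuting by requirement 2, and a dead end by requirement 3.

If $\vec\beta$ is empty, omit the fresh base types. The formula $\theta$ in requirement 3 then has no type variables, and we take for $b$ the $L$-type $\rho$ of Lemma 3. ∎

### 4.3 From conservativity to definitions

The final step of each realisation is the same.

**Lemma 7.** *Let $T_1$ be a context extending $T$. Let $\sigma$ have its type variables among $\vec\alpha$, and let $\theta(\vec\kappa;\vec x)$ be pure in $\vec\kappa$, with its other type variables among $\vec\alpha$. Suppose that*
$$T_1\vdash\exists\vec\kappa\preceq\sigma.\ \exists\vec x.\ \theta\qquad\text{and}\qquad T_1\vdash\theta\Rightarrow\varphi .$$
*Then type definitions and at most one constant specification extend $T_1$ to a context that derives the axiom of $S$.*

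*Proof.* The first formula asserts the existence of idempotents $\vec e$ on $\sigma$. Successive uses of $\varepsilon$ give closed terms for them. Define $k_l(\vec\alpha)$ by the non-empty predicate $\lambda y.\ e_l\,y=y$, adding trivial conjuncts so that all parameters occur in it.

By invariance, $\exists\vec x.\ \theta(\vec k(\vec\alpha);\vec x)$ holds in all models of the resulting context, so it is derivable. Hilbert choice gives closed witnesses for $\vec x$, with type variables among $\vec\alpha$. They satisfy $\varphi$ by the second hypothesis, so constant specification applies. ∎

**Lemma 8.** *If no $L$-structure is refuting, then $S$ is realisable. If $\vec\beta$ is empty, no type choice is used.*

*Proof.* Take disjoint tuples $\vec b_1,\vec b_2,\dots$ of fresh types, each as long as $\vec\beta$. Consider all pairs of a ground type $\sigma$ and closed ground terms $\vec t$ that can be substituted for $\vec z$ in $D_\sigma$, over $\vec a$ and these types. Enumerate them, with repetitions, as $(\sigma_n,\vec t_n)$, so that the $n$th pair uses $\vec b_i$ only for $i<n$.

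Suppose that a model of $T$ satisfies all the sentences $\neg\mathsf{Good}_{\sigma_n}(\vec t_n;\vec b_n)$. Since $\varepsilon$ supplies witnesses, the values of closed terms form an elementary substructure. That substructure is refuting, contrary to the hypothesis. By compactness and completeness there is thus an $m$ with
$$T\vdash\bigvee_{n\le m}\mathsf{Good}_{\sigma_n}(\vec t_n;\vec b_n),\tag{3}$$
where the fresh types may be read as type variables.

For $n=1,\dots,m$ in turn, introduce $\vec h_n(\vec\alpha)$ by type choice for the formula $\neg\mathsf{Good}_{\sigma_n^*}(\vec t_n^{\,*};\vec\beta)$. The star denotes substitution of $\vec h_i(\vec\alpha)$ for $\vec b_i$, for all $i<n$. If $\vec\beta$ is empty, these steps introduce nothing. Call the resulting context $T_1$, and put
$$E_n=\mathsf{Good}_{\sigma_n^*}(\vec t_n^{\,*};\vec h_n(\vec\alpha)).$$
By (3), $T_1$ derives $\bigvee_n E_n$. By the type choice axioms, it derives $E_n\Rightarrow\mathsf{Good}_{\sigma_n^*}(\vec t_n^{\,*};\vec\beta)$.

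Let $\sigma$ be the common upper bound of the $\sigma_n^*$, and let
$$\theta(\vec\kappa;\vec x)=\bigvee_{n\le m}\big(E_n\wedge D_{\sigma_n^*}(\vec\kappa;\vec x;\vec t_n^{\,*})\big).$$
Each $E_n$ implies that $\vec t_n^{\,*}$ describes a candidate. This gives the first hypothesis of Lemma 7, and (2) gives the second. ∎

*Proof of Theorem 5, parts 1 and 3.* Let $S$ be conservative. By Lemma 8 it suffices to show that no $L$-structure is refuting.

Otherwise Lemma 6 gives a refuting dead end $W$. Extend $W$ to a model of $T$, and then by conservativity to a model $N$ of $T+S$. By Lemma 4, the types $\vec k(\vec a)$ inject into one type $\sigma$ of $W$. So $(\vec k(\vec a),\vec c)$ has a description $\vec z$. It lies in $W$, because its types are types of $W$.

The axiom of $S$ and (2) give $\mathsf{Good}_\sigma(\vec z;\vec\tau)$ in $N$ for all types $\vec\tau$ of $W$. These formulas involve only types of $W$, so they hold in $W$. This contradicts that $W$ is refuting.

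If $\vec\beta$ is empty, the argument uses only a model over $\vec a$, and Lemma 8 uses no type choice. With the "if" directions this proves part 3. ∎

**Corollary 9.** *Conservativity of uniform specifications over a base theory is semi-decidable.*

*Proof.* Search for a realisation of the form in Theorem 5, together with its derivations. These updates need no termination check. ∎

### 4.4 Stable conservativity

We use special models [4, §5.1]. A countable first-order theory with an infinite model has a special model of cardinality $\beth_\omega$. Reducts of special models are special, and so are expansions by finitely many constants. Elementarily equivalent special models of equal cardinality are isomorphic. These facts hold equally for many-sorted structures, where reducts may omit sorts.

*Proof of Theorem 5, part 2.* Let $S$ be stably conservative. Call an $L$-formula $\theta(\vec\kappa;\vec x)$ *sufficient* if $\theta\Rightarrow\varphi$ is valid, that is, true at all types and elements of all $L$-structures. Consider the sentences
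$$\exists\vec\kappa\preceq\sigma.\ \exists\vec x.\ \theta\qquad(\theta\text{ sufficient},\ \sigma\text{ an }L\text{-type}).\tag{4}$$
If one of them is valid, completeness and Lemma 7 finish the proof. Suppose that none is.

A finite disjunction of sentences (4) implies another such sentence. By compactness, they all fail in some $L$-structure $U$ with no base types outside $L$. Take $U$ special of cardinality $\beth_\omega$. Extend it to a model $M$ of $T$ over $\vec a$, interpreted in $\overline U$. Let $N$ be the extension of $M$ given by stability.

*Claim.* Let $\psi(\vec z;\vec\gamma)$ be an $L$-formula, let $\vec u$ be in $U$, and let $\vec b$ be fresh types. Suppose that $\psi(\vec u;\vec b)$ holds in every model of $T+S$ over $\vec a,\vec b$ that extends $N$. Then some $L$-formula $\eta(\vec z)$ without type variables holds of $\vec u$ and makes $\eta\Rightarrow\psi$ valid.

Suppose there is no such $\eta$. By compactness, the complete theory of $(U,\vec u)$ is consistent with $\neg\psi(\vec u;\vec b)$ and the axioms for a frame with additional base types $\vec b$. Take a special model $V$ of this theory, of cardinality $\beth_\omega$. Its reduct to $L$-types is special, and has the same cardinality because $\mathsf{nat}$ is infinite. The reduct is therefore isomorphic to $(U,\vec u)$, so we may assume that $V$ extends $U$.

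Apply Lemma 2 in $\overline V$ to the symbols of $M$ together with $\vec b$. This yields a model $M'$ of $T$ that extends $M$ and $V$. Stability gives a common extension of $N$ and $M'$, and $\psi(\vec u;\vec b)$ fails in it. This proves the claim.

*Case 1: in $N$, all of $\vec k(\vec a)$ inject into a type $\sigma$ of $U$.* Let $\vec u$ describe $(\vec k(\vec a),\vec c)$. By (2), the claim applies to $\psi=\mathsf{Good}_\sigma$ and gives a formula $\eta$. Then $\theta=\exists\vec z.\ \eta\wedge D_\sigma$ is sufficient. The corresponding sentence (4) holds in $N$, hence in $U$. This contradicts the choice of $U$.

*Case 2: some type $\tau$ among $\vec k(\vec a)$ injects into no type of $U$.* The relation $g=G_\tau$ has an $L$-type, so it is an element of $U$. Let $\psi(z;\gamma)$ say that $z\cup G_\gamma$ is single-valued. By Lemma 3(a) and comparability, the claim applies to $\psi$ and $g$, and gives a formula $\eta$. Define the closed terms
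$$w=\lambda n\,r.\ \exists z.\ \eta(z)\wedge z(n,r),\qquad d=\mathsf{diag}(w).$$
Let $n$ code the $L$-formula $r=d$. Lemma 3(b) and (c), applied in $\overline U$, give $G_\rho(n,d)$ for an $L$-type $\rho$. Since $\rho\preceq\tau$, we have $g(n,d)$, and so $w(n,d)$.

The validity of $\eta\Rightarrow\psi$ at $\gamma=\rho$ shows that $d$ is the only value of $w$ at $n$. This contradicts (1). ∎

## 5 Limits of completeness

In this section the base theory is $T_0$, and $L$ is the least set allowed in Section 3.

### 5.1 Type choice is needed

**Proposition 10.** *Some conservative uniform specification of one monomorphic constant is not realisable without type choice, even with overloaded auxiliary constants.*

*Proof.* Let $\mathsf{Lim}(\beta)$ say that the cardinality of $\beta$ is the least uncountable strong limit. Bounded type quantifiers express this by a pure formula. In every frame, any two types that satisfy it are in bijection. Specify $c:R$ by
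$$\mathsf{Lim}(\beta)\Rightarrow c=\mathsf{diag}(G_\beta).$$
A type choice $h$ for $\mathsf{Lim}$ and the witness $\mathsf{diag}(G_h)$ realise this axiom, so it is conservative.

Suppose that $T'$ realises it without type choice. Let $X$ be a finite closed set for $T'$ that contains $L$ and $c$. Let $\theta$ be the abstraction of $\bigwedge T'_X\wedge r=c$, with code $n$.

Let $U_0$ be the $L$-structure with countable base types in which all functions are internal. Let $U$ extend it, again with all functions, by a base type $b$ of cardinality $\beth_\omega$. Lemma 2, applied in $\overline{U_0}$, gives a solution of $\theta$ whose types $\vec\tau$ are smaller than $\beth_\omega$. Hence $\rho(\vec\tau)\preceq b$.

By Lemma 3, there is an $r'$ such that $G_b(n,r')$ holds and $r'$ is part of a solution of $\theta$ in $\overline U$. Lemma 2 extends this solution to a model of $T'$ over $\{b\}$ in which $c=r'$. As $\mathsf{Lim}(b)$ holds, $r'=\mathsf{diag}(G_b)$, contrary to (1). ∎

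### 5.2 Proof-theoretic conservativity

A specification $S$ is *proof-theoretically conservative* if $T_0$ derives every formula of its signature that $T_0+S$ derives. By completeness, conservative specifications have this property. Corollary 9 and the next theorem show that the converse fails.

**Theorem 11.** *Proof-theoretic conservativity over $T_0$ is $\Pi^0_2$-complete, already for uniform specifications of one type with no constants, parameters or auxiliary type variables.*

*Proof.* Membership in $\Pi^0_2$ is clear. For hardness we reduce totality of Turing machines.

Let $H$ be the first-order theory of $L$-structures with one more base type $k$. List its axioms primitive recursively, and let $H_m$ consist of the first $m$. We identify formulas with fixed first-order translations. Put $s(n)=\exists r.\,G_k(n,r)$, and let $\mathsf{Con}(m,n)$ express the consistency of the finite theory $H_m+s(\bar n)$, where $\bar n$ is the numeral of $n$.

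For each fixed $m$, every model of $H$ satisfies
$$\forall n.\ s(n)\Rightarrow\mathsf{Con}(\bar m,n).\tag{5}$$
Indeed, $H_m$ and $s$ involve finitely many sorts. HOL defines satisfaction for the structure formed by these sorts, proves first-order logic sound for it, and verifies each of the $m$ axioms.

For a machine $q$, let $S_q$ introduce $k$ with the axiom
$$\varphi_q:\qquad\forall m.\ (q\text{ diverges on }m)\Rightarrow\exists n.\ s(n)\wedge\neg\mathsf{Con}(m,n).$$

If $q$ diverges on some $m$, then by (5) the theory $T_0+S_q$ derives that $q$ halts on $m$. The theory $T_0$ does not, since it has a standard model.

Now let $q$ be total, and let $\chi$ be a closed formula that $T_0$ does not derive. Some ground instance $\chi'$ fails in a model of $T_0$ over some $B$. Take a finite closed $X\supseteq L$ that contains the symbols of $\chi'$. Let $n$ code the abstraction of $\bigwedge(T_0)_X\wedge\neg\chi'$. By Lemmas 1 and 3(c), $H+s(\bar n)$ is consistent.

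For all large $m$, the theory $H_m$ proves the finitely axiomatisable arithmetic $\mathrm I\Sigma_1$ on $\mathsf{nat}$. By Gödel's second incompleteness theorem,
$$H_m+s(\bar n)+\neg\mathsf{Con}(\bar m,\bar n)$$
is then consistent. This theory proves $\varphi_q$. It verifies the halting computations on inputs below $m$, and it proves $\neg\mathsf{Con}(m',\bar n)$ for all $m'\ge m$ by monotonicity.

By compactness, $H+s(\bar n)+\varphi_q$ has a model $U$. By Lemma 3(b), some interpretation of $X$ in $\overline U$ satisfies $(T_0)_X$ and $\neg\chi'$. Lemma 2, applied to $X\cup\{k\}$, gives a model of $T_0+S_q$ in which $\chi'$ fails. So $T_0+S_q$ does not derive $\chi$. ∎

### 5.3 Non-uniform axioms

**Proposition 12.** *Model-theoretic conservativity of a single axiom over $T_0$ is not semi-decidable if any one of the following is allowed:*

1. *a new constant that occurs at two instances;*
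2. *two new constants with incomparable sets of type parameters;*
3. *occurrences of $\varepsilon$ at types that contain a new type and an auxiliary variable.*

*Proof.* In case 1, put $u(\alpha)=\forall y{:}\alpha.\ c\,y$ and $v(\beta)=u(\beta)$. In case 2, use a second constant for $v$. In case 3, take a new nullary type $k$, and put
$$u(\alpha)=\forall y.\ \big(\varepsilon f{:}(k\to\alpha)\to\mathsf{bool}.\ \mathsf{True}\big)\,y,\qquad v(\beta)=u(\beta).$$
In each case, a model extension can give $u(\tau)$ and $v(\tau)$ any common truth value, separately for each ground type $\tau$.

For a machine $q$, take the axiom that asserts the following whenever $\alpha$ and $\beta$ have finite sizes $i$ and $j$.

- If $i=j$, then $u(\alpha)=v(\beta)$.
- If $q$ halts on empty input in exactly $p$ steps, $i,j\le 2p+1$ and $j\equiv i+1\pmod{2p+1}$, then $u(\alpha)\ne v(\beta)$.

If $q$ halts, take a standard model with types of sizes $1,\dots,2p+1$. An extension that satisfies the axiom would two-colour an odd cycle, so there is none.

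If $q$ does not halt, then in every model $p$ either does not exist or is non-standard. The graph on the natural numbers of the model then has no cycle of standard length, so it has an external two-colouring. Give each internally finite type the colour of its size. This satisfies the axiom.

The axiom is thus conservative exactly if $q$ does not halt. ∎

## 6 Related Work

Wenzel [19] initiates the study of overloaded definitions. Kunčar and Popescu [13] introduce the dependency relation and ground semantics, which Åman Pohjola and Gengelbach [1] repair and mechanise. The closest results to ours are the conservativity theorems of [6, 7, 12]. They go from definitions to conservativity, and we know of no earlier converse for HOL's type definitions. Lemma 2 is a Henkin version of the model constructions in [6, 7], with type choice added. Lemma 1 presents the relativisation of [12] through the familiar splitting of idempotents.

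Pitts [18] describes a principle of type specification, and Arthan [2, 3] designs constant specification to admit universal properties and discusses stronger principles for types. Theorem 5 bounds what any conservative principle can add for uniform specifications. Melham [16] and Homeier [10] extend HOL with quantifiers over types. Type choice is the Henkin axiom for such a quantifier, but leaves the term language unchanged.

Several of our tools come from mathematical logic. The formula $\mathsf{Sat}$ follows Hintikka's reduction of type theory to second-order logic [9]. Making every element of $R$ definable, in order to block extensions, is modelled on the structures of $\Sigma_1$-definable elements of Paris and Kirby [17]. The term *dead end* is Enayat's [5], who constructs models of ZF without proper end extensions by different methods. The disjunction (3) has the form used by Krajíček, Pudlák and Takeuti [11]. Theorem 11 is related to results on partial conservativity in arithmetic, including the use of inconsistency statements [14, Ch. 5].

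For the description logic $\mathcal{ALC}$, deductive conservativity is decidable and model-theoretic conservativity is highly undecidable [15]. For uniform HOL specifications, the model-theoretic notion is the simpler one.

## 7 Conclusion

Over the base theories considered here, and under Henkin semantics, a uniform specification is model-theoretically conservative exactly if it follows from type choices, type definitions and constant specification. The mechanisms that HOL provers already implement are complete when there are no auxiliary type variables, and in general they capture stable conservativity. No effective mechanism could do the same for proof-theoretic conservativity.

Two cases remain open. We have not treated specifications whose symbols have different but nested lists of parameters. Nor does the converse cover base theories that contain type choices or other polymorphic axioms.
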